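\documentclass[twocolumn]{autart}

\usepackage{natbib}
\usepackage{amsmath,amsfonts,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newtheorem{definition}{Definition}

\newcommand{\lh}{\underline{h}}
\newcommand{\uh}{\overline{h}}
\newcommand{\lb}{\underline{g}}
\newcommand{\ub}{\overline{g}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\begin{frontmatter}

\title{Distributed heuristic search for linear positive systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Positive networks with linear cost, which include stochastic shortest path problems, can be controlled from a given initial state in two ways. Heuristic search is local but sequential, and distributed value iteration is parallel but engages every agent. We give a deterministic algorithm that is both local and parallel. Assume consistent linear heuristics within a factor $\kappa$ of each other, with the upper one at most $\beta$ times the stage cost. The algorithm returns a stabilizing controller certified to be $(1+\eps)$-optimal. For any $\eta\in(0,1/2]$ it activates at most $9\Lambda k$ agents, where $\Lambda=\Theta((\kappa/\eta)\log(2/\eps))$. Here $k$ is a lower bound on the number of states that any correct algorithm must inspect to certify tolerance $\eps/(16\Lambda)$ when its lower heuristic is scaled by $1-\eta$. Up to logarithmic factors, the algorithm needs $\beta(\kappa/\eta)^3$ iterations, or $\beta^2(\kappa/\eta)^3$ synchronous rounds in which neighbors exchange a constant number of real values. Its running time is thus independent of the size of the network and only logarithmic in the size of the search. For $\eta\ge3/\beta$, we also show that a deterministic algorithm that is comparably local needs $\Omega(\beta/\eta)$ iterations.
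\end{abstract}

\end{frontmatter}

\section{Introduction}

This paper gives a search algorithm for optimal control of large positive networks that involves only a small part of the network and lets that part work in parallel. The control problem is the one with linear cost and explicit Bellman solution studied in \citep{rantzer22} and \citep{ohlin24networks}. It is related to the Stochastic Shortest Path (SSP) problem by \citet{ohlin24search}, who propose two uses for upper and lower heuristic bounds. Their heuristic search grows an area around the initial state. It is local, but a central unit adds one state per iteration. Their distributed value iteration runs on messages between neighbors, but all agents take part. They close by suggesting heuristic search as a route to scalable distributed control.

That goal calls for one algorithm with both advantages, and it is not evident that the two are compatible. A search saves work because each expansion is chosen in the light of all earlier ones. A parallel algorithm has to give this up.

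We show that little needs to be lost. Suppose that the heuristics are consistent, that they are within a factor $\kappa$ of each other, and that the upper one is at most $\beta$ times the stage cost, so that $\beta$ acts as a horizon. Compare with any correct search algorithm whose lower heuristic is weaker by a factor $1-\eta$ and whose tolerance is somewhat smaller than our $\eps$. This competitor may be centralized, sequential and tailored to the network. If it expands $k$ states, then our algorithm activates $O(k\log(2/\eps))$ agents for fixed $\kappa$ and $\eta$. It does so in $\widetilde O(\beta)$ iterations and $\widetilde O(\beta^2)$ rounds of message passing, although $k$ may be exponential in $\beta$. Theorem~\ref{th:main} gives the precise statement. Example~\ref{ex:handicap} shows that both handicaps on the competitor are needed.

For deterministic shortest paths, both halves of this question are classical. The algorithm $A^*$ of \citep{hart68} expands no more states than any admissible algorithm that is strictly less informed \citep{nilsson71}, and equally informed competitors are treated in \citep{dechter85}. For best-first search of trees, \citet{karp93} obtain parallel running times governed by the depth of the search once enough processors are available. These results rest on the fact that each state has a single priority, which determines whether it has to be expanded. When an action has several successors, this fails. A policy can then be ruled out by expanding one of its branches or another, and the best choice depends on all other policies.

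The standard search methods for SSP \citep{barto95,hansen01,mcmahan05} follow one policy per iteration. Instance-dependent bounds are known for sequential planning on trees \citep{busoniu12,grill16}. Small subsystems that certify a bound are studied in \citep{funke20} and \citep{kretinsky20}, where finding the smallest is shown to be NP-hard. Parallel tree search is widely used \citep{chaslot08}. On the distributed side, value iteration over all agents goes back to \citep{bertsekas82}, and its round complexity is examined in \citep{shihab26}. Local computation without control is exemplified by the push method of \citep{andersen06}. We are not aware of an earlier method for SSP or positive systems that keeps the search area close to the smallest possible while using a number of rounds only logarithmic in its size.

Our algorithm has three ingredients, each with precedents. First, the minimum in the Bellman equation is replaced by a power mean, so that all nearly optimal policies are explored at once. Smoothing serves a similar purpose in parallel algorithms for positive linear programs \citep{luby93,young01}, and it appears in control in \citep{todorov06}. Second, each iteration expands a fixed fraction of the flow that leaves the search area, as in the bulk marking of \citep{dorfler96}. The states are selected by accumulated credit, as in \citep{baryehuda81} and \citep{charikar02}. Third, the error is halved in phases that work with reduced costs, as in scaling algorithms for networks \citep{gabow85}. The analysis rests on a Markov chain that the smoothed problem defines even when the system has unstable policies.

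Section~2 defines the problem and the benchmark, and states the main result. Section~3 studies the smoothed local problem. Section~4 presents the algorithm and proves the main result. Section~5 gives a lower bound on the number of iterations. Section~6 contains examples, and Section~7 concludes.

\subsection{Notation}

Inequalities and maxima of vectors are element-wise. We write $e_i$ for the $i$th unit vector, $\alpha_+=\max\{\alpha,0\}$, and $y(X)=\sum_{j\in X}y_j$. A superscript $t$, $0$ or $H$ on a vector is a time index. The notation $\widetilde O$ hides factors polylogarithmic in $\beta$, $\kappa$, $1/\eta$, $1/\eps$, $k$ and the number of actions per state.

\section{Problem setup}

Consider the problem
\begin{equation}\label{eq:prob}
\begin{aligned}
\textnormal{Minimize}\;\;&\sum_{t=0}^\infty\left[s^\top x(t)+r^\top u(t)\right]\\
\textnormal{subject to}\;\;&x(t+1)=Ax(t)+Bu(t),\quad x(0)=e_o,\\
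&u(t)\ge0,\quad \mathbf 1^\top u_i(t)\le x_i(t)\;\textnormal{ for all }i,
\end{aligned}
\end{equation}
where $x\in\mathbb R^n$, $s>0$, $r\ge0$, and the input is partitioned into subvectors $u_1,\dots,u_n$. Each state $i$ is identified with an agent, and $o$ is the initial state.

An \emph{action} $a$ of state $i$ has a cost $c_a$ and a column $M_a$. The idle action has $c_a=s_i$ and $M_a=Ae_i$. Full use of the $j$th element of $u_i$ has $c_a=s_i+r_{ij}$ and $M_a=Ae_i+B_{ij}$, where $B_{ij}$ is the corresponding column of $B$. Let $\mathcal A_i$ be the set of actions of $i$, and let $m\ge2$ bound its size. We call $j$ a \emph{successor} of $i$ if $M_{aj}>0$ for some $a\in\mathcal A_i$. A \emph{policy} selects one action per state. The Bellman operator is
\begin{equation*}
(Tv)_i=\min_{a\in\mathcal A_i}\left[c_a+M_a^\top v\right].
\end{equation*}

\subsection{Positive networks and heuristics}

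\begin{assumption}\label{as:pos}
$M_a\ge0$ for every action $a$.
\end{assumption}

Every collection of actions with $c_a>0$ and $M_a\ge0$ arises from a problem \eqref{eq:prob}, by taking the cheapest action of each state as the idle one. If all columns sum to at most one, the problem is an SSP. We do not assume this, so policies may be unstable.

\begin{assumption}\label{as:heur}
There are heuristics $\lh>0$ and $\uh>0$ that are consistent,
\begin{equation*}
\lh\le T\lh,\qquad T\uh\le\uh,
\end{equation*}
and known constants such that $\uh\le\kappa\lh$ and $\uh\le\beta s$.
\end{assumption}

Let $\hat K$ be a policy whose action at each $i$ satisfies $c_a+M_a^\top\uh\le\uh_i$. Typically $\uh$ is the cost of a nominal controller $\hat K$. The choice $\lh=s$ of \citep{ohlin24search} allows $\kappa=\beta$. For a problem with discount factor $\rho$ and costs in $[c_1,c_2]$, constant heuristics give $\kappa=c_2/c_1$ and $\beta=\kappa/(1-\rho)$.

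We use the following result of \citep{ohlin24networks}. Under Assumption~\ref{as:pos}, if the optimal cost is finite for all initial states $x_0\ge0$, then it equals $p^\top x_0$ for a vector $p=Tp$, and it is attained by a policy.

\begin{lemma}\label{lem:basic}
Let $v\ge0$. A policy whose actions satisfy $c_a+M_a^\top v\le v_i$ for all $i$ is stabilizing, with cost at most $v^\top x_0$. If instead $v\le Tv$, then $v\le p$.
\end{lemma}
\begin{pf}
Summing the first inequality along the closed loop bounds the total cost by $v^\top x_0$. Since $s>0$, the state tends to zero. In particular, $\hat K$ has finite cost, so $p$ exists. If $v\le Tv$, then along the optimal closed loop $v^\top x_0$ is at most the cost up to time $t$ plus $v^\top x(t)$. Let $t\to\infty$.\hfill$\blacksquare$
\end{pf}

It follows that $\lh\le p\le\uh$ and $\kappa,\beta\ge1$. We will also use that $0\le v\le Tv$ and $\alpha\in[0,1]$ imply
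\begin{equation}\label{eq:strict}
T(\alpha v)\ge\alpha v+(1-\alpha)s.
\end{equation}

\begin{remark}
\textnormal{The formulation in \citep{ohlin24search} allows a general initial state and constraints $\mathbf 1^\top u_i\le E_i^\top x$ with $E_i\ge0$. Both reduce to \eqref{eq:prob}.}

\textnormal{For a general $x_0\ne0$, add a state $o$ with one action, of cost $\lh^\top x_0$ and column $x_0$. A $(1+\eps)$-optimal policy from $o$ is $(1+2\eps)$-optimal from $x_0$.}

\textnormal{For general $E_i$, put $B_{i0}=0$ and $r_{i0}=0$, and let $d_i$ be the element-wise minimum of the columns $B_{ij}$, $j\ge0$. Each row of $A_0=A+\sum_id_iE_i^\top$ is a row of some closed-loop matrix, so positivity of the closed loops gives $A_0\ge0$. Add one agent per constraint. Give it an action $j$ with cost $\sigma+r_{ij}$ and column $B_{ij}-d_i$ for each $j\ge0$. Give each original state $l$ a single action with cost $s_l-\sigma\sum_iE_{il}$, which sends $A_0e_l$ to the original states and $E_{il}$ to the $i$th new agent. For small $\sigma>0$ all costs are positive, and eliminating the new agents recovers the original cost equations. In both cases our results apply with $\kappa$, $\beta$ and $k$ measured in the enlarged network.}
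\end{remark}

\subsection{The benchmark}

A search algorithm initially knows the state $o$ and its heuristic values. \emph{Expanding} a known state reveals its actions, its successors and their heuristic values. In one \emph{iteration} the algorithm may expand any set of states known at the start of that iteration. It is \emph{admissible} if it returns an interval containing $p_o$ on every network for which its heuristics are consistent. It \emph{certifies tolerance} $\delta$ if the upper end of this interval is at most $1+\delta$ times the lower end.

\begin{definition}\label{def:k}
Let $k(\eta,\delta)$ be the least size of a set $R$ of states for which some vector $v\ge0$ satisfies
\begin{equation}\label{eq:k}
\begin{gathered}
v\le Tv,\qquad v_o\ge(1-\delta)p_o,\\
v_j\le(1-\eta)\lh_j\quad\textnormal{for }j\notin R.
\end{gathered}
\end{equation}
\end{definition}

\begin{lemma}\label{lem:bench}
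Let $0\le\eta<1$. An admissible algorithm that is given the heuristics $(1-\eta)\lh$ and $\uh$ and certifies tolerance $\delta$ expands at least $k(\eta,\delta)$ states.
\end{lemma}
\begin{pf}
Let $R$ be the set of expanded states. Replace the actions of each $j\notin R$ by a single action with cost $(1-\eta)\lh_j$ and no successors. The heuristics remain consistent and the algorithm runs as before. Hence the optimal cost vector $v$ of the new network satisfies $v_o\ge p_o/(1+\delta)\ge(1-\delta)p_o$.

On $R$ we have $v_i=(Tv)_i$. Lemma~\ref{lem:basic}, applied to the new network, gives $v\ge(1-\eta)\lh$, with equality outside $R$. By \eqref{eq:strict} and monotonicity of $T$, we get $v_j\le(Tv)_j$ outside $R$ as well.\hfill$\blacksquare$
\end{pf}

The lemma covers algorithms that are designed for the network at hand, and every order of expansion.

\subsection{Main result}

Given $\eps\in(0,1]$ and $\eta\in(0,1/2]$, define
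\begin{equation}\label{eq:par}
\begin{aligned}
N&=\lceil\log_2(8/\eps)\rceil,&\Delta&=\eta/(N+3),\\
\Lambda&=\kappa/\Delta,&\delta&=\eps/(16\Lambda),\\
H&=\lceil16\beta\ln(1/\delta)\rceil,&q&=32\Lambda H\ln m,
\end{aligned}
\end{equation}
and let $I=N\left(1+16\Lambda^2q\ln(2\Lambda)\right)$. Note that $\Lambda\ge12$ and $\delta\le\Delta/16$.

In the distributed model, rounds are synchronous, each agent knows its own actions and heuristic values, and agents compute exactly with real numbers. Each agent has a two-way link to each of its successors. An agent is \emph{active} once it has been expanded. An inactive agent never reads its actions or contacts its successors. It only answers its active predecessors.

\begin{thm}\label{th:main}
Let Assumptions~\ref{as:pos} and~\ref{as:heur} hold, let $\eps\in(0,1]$ and $\eta\in(0,1/2]$, and put $k=k(\eta,\delta)$. Algorithm~\ref{alg:1} below is deterministic, uses neither $k$ nor $n$, and has the following properties.
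\begin{itemize}
\item[]($i$) It returns bounds $\lb_o\le p_o\le\ub_o\le(1+\eps)\lb_o$ and a stabilizing policy whose cost from $e_o$ is at most $\ub_o$. The policy equals $\hat K$ at all inactive agents.
\item[]($ii$) It activates at most $9\Lambda k$ agents.
\item[]($iii$) The number of iterations is at most
\begin{equation*}
I=O\left(\beta\Lambda^3\ln m\,\ln^3(\Lambda/\eps)\right).
\end{equation*}
\item[]($iv$) Each iteration can be carried out in $O(H+\ln(kI))$ rounds. Only links from active agents to their successors are used, and each carries $O(1)$ real numbers per round.
\end{itemize}
In total there are $\widetilde O(\beta(\kappa/\eta)^3)$ iterations and $\widetilde O(\beta^2(\kappa/\eta)^3)$ rounds.
\end{thm}

\section{The smoothed local problem}

The algorithm runs in phases $\nu=1,\dots,N$. In phase $\nu$, states outside the search area $S$ are valued at $\theta_\nu\lh$, where
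\begin{equation*}
\theta_\nu=1-\eta+(\nu+1)\Delta.
\end{equation*}
Thus $1/2\le\theta_0<\dots<\theta_N=1-2\Delta$. In this section we fix a phase. It starts from a search area $S\ni o$ and a vector $\ell$ such that
\begin{equation}\label{eq:inv}
\ell\le T\ell,\qquad\ell\ge\theta_{\nu-1}\lh\;\textnormal{ with equality outside }S.
\end{equation}

\subsection{Consistency}

We measure costs relative to a base vector $b$ slightly below $\ell$. Let
\begin{equation}\label{eq:base}
b=(1-2\delta)\ell,\qquad w^0=\max\{\theta_\nu\lh,(1-\delta)\ell\}-b.
\end{equation}
These two vectors stay fixed during the phase, while $S$ may grow. From \eqref{eq:inv} and $2\delta\le\Delta$ we get $b\le Tb$ and
\begin{equation}\label{eq:facts}
\begin{gathered}
b\ge(1-\eta)\lh,\qquad w^0\ge\delta\ell\ge\delta\lh/2,\\
w^0_j\ge\Delta\lh_j\quad\textnormal{for }j\notin S.
\end{gathered}
\end{equation}
For $w>0$ and $a\in\mathcal A_i$, define
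\begin{align*}
Q_a(w)&=(c_a+M_a^\top b-b_i)+M_a^\top w,\\
G(w)_i&=\Big(\sum_{a\in\mathcal A_i}Q_a(w)^{-q}\Big)^{-1/q}.
\end{align*}
The reduced cost in parentheses is positive by \eqref{eq:strict}. The map $G$ is monotone, and $b+G(w)\le T(b+w)$. Because it acts on $w$ and not on $b+w$, the smoothing at each state is proportional to the part of the cost that is still being determined there.

Starting from $w^0$ and $\ub^0=\uh$, compute for $t=1,\dots,H$
\begin{equation}\label{eq:rec}
w^t_i=G(w^{t-1})_i,\qquad\ub^t_i=(T\ub^{t-1})_i\qquad(i\in S),
\end{equation}
with $w^t_j=w^0_j$ and $\ub^t_j=\uh_j$ for $j\notin S$.

\begin{lemma}\label{lem:cons}
We have $G(w^0)\ge2^{1/q}w^0$. The vectors $w^t$ are nondecreasing in $t$ and in $S$, and
\begin{equation*}
b+w^t\le T(b+w^t),\qquad b+w^t\le p\le\ub^t\le\uh.
\end{equation*}
The policy that attains $T\ub^H$ on $S$ and equals $\hat K$ elsewhere is stabilizing, with cost vector at most $\ub^H$.
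\end{lemma}
\begin{pf}
Fix $i$ and $a\in\mathcal A_i$. Suppose that the maximum in \eqref{eq:base} is $\theta_\nu\lh_i$. Then \eqref{eq:strict} gives $Q_a(w^0)\ge w^0_i+2\Delta s_i$, while $w^0_i\le(\Delta+2\delta)\lh_i\le2\Delta\beta s_i$. Otherwise \eqref{eq:strict} gives $Q_a(w^0)\ge w^0_i+\delta s_i$, while $w^0_i=\delta\ell_i\le\delta\beta s_i$. In both cases $Q_a(w^0)\ge(1+1/\beta)w^0_i$. Since $(1+1/\beta)^q\ge2^{q/\beta}\ge2m$, the first claim follows.

Monotonicity in $t$ and in $S$ now follows by induction on $t$. Consequently $w^t\le G(w^t)$ in every element, which gives $b+w^t\le T(b+w^t)$. Lemma~\ref{lem:basic} yields $b+w^t\le p$.

Since $T\uh\le\uh$, the sequence $\ub^t$ is nonincreasing, and $\ub^t\ge p$ by induction. The stated policy therefore satisfies $c_a+M_a^\top\ub^H\le\ub^H_i$ at every $i$, and Lemma~\ref{lem:basic} applies.\hfill$\blacksquare$
\end{pf}

In particular, $b+w^H$ satisfies \eqref{eq:inv} for the next phase.

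\subsection{The associated Markov chain}

The recursion \eqref{eq:rec} defines a Markov chain on pairs $(i,t)$, started at $(o,H)$. At $(i,t)$ with $i\in S$ and $t\ge1$, write $Q_a=Q_a(w^{t-1})$. The chain selects action $a$ with probability
\begin{equation*}
\pi_a=(w^t_i/Q_a)^q.
\end{equation*}
These numbers sum to one. It then moves to $(j,t-1)$ with probability $M_{aj}w^{t-1}_j/Q_a$. With the remaining probability $(c_a+M_a^\top b-b_i)/Q_a$ it is \emph{absorbed}.

The chain ends in one of three ways. It is absorbed, or it \emph{exits} at a pair $(j,t)$ with $j\notin S$ and $t\ge1$, or it \emph{times out} by reaching $t=0$. Let $y_j$ be the probability of an exit at state $j$, and let $Y=\sum_jy_j$. The vector $y$ plays the role of the terminal state $\overline x$ in the search of \citep{ohlin24search}.

The reduced costs can be very small, so it needs proof that the chain ends quickly. The original costs provide a Lyapunov function.

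\begin{lemma}\label{lem:time}
The chain times out with probability at most $\delta^3$.
\end{lemma}
\begin{pf}
Put $\varrho(i,t)=1+b_i/w^t_i$, and set $\varrho=0$ after absorption or exit. By \eqref{eq:facts}, $\varrho(o,H)\le1/\delta$. Consider a step from $(i,t)$. Given the action $a$, the expected next value of $\varrho$ is at most
\begin{equation*}
\frac{M_a^\top(b+w^{t-1})}{Q_a}=\Big(1+\frac{b_i}{Q_a}\Big)\Big(1-\frac{c_a}{b_i+Q_a}\Big).
\end{equation*}
The first factor is at most $\varrho(i,t)$, because $Q_a\ge w^t_i$. If $Q_a\le2w^t_i$, then $b_i+Q_a\le2p_i\le2\beta c_a$, so the second factor is at most $1-1/(2\beta)$. The other actions have total probability at most $m2^{-q}\le1/2$.

Hence the expectation of $\varrho$ shrinks by a factor $1-1/(4\beta)$ in every step. At a timeout $\varrho\ge1$, so its probability is at most $\delta^{-1}e^{-H/(4\beta)}\le\delta^3$.\hfill$\blacksquare$
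\end{pf}

The next lemma compares the smoothed value both with the upper bound and with the benchmark. From here on we write
\begin{equation*}
W=w^H_o,\qquad\mu=1/(16\Lambda).
\end{equation*}

\begin{lemma}\label{lem:comp}
Let $R$ and $v$ satisfy \eqref{eq:k}. Then
\begin{align}
\ub^H_o-b_o&\le(1+\mu)\left(1-Y+\Lambda Y+\mu\right)W,\label{eq:cu}\\
v_o-b_o&\le(1+\mu)\left(1-Y+\Lambda y(R)+\mu\right)W.\label{eq:cv}
\end{align}
\end{lemma}
\begin{pf}
Let either $f^t=\ub^t$ for all $t$, or $f^t=v$ for all $t$. In both cases $f^t\le\uh$, and $f^t_i\le(Tf^{t-1})_i$ for $i\in S$. Define
\begin{equation*}
Z(i,t)=(f^t_i-b_i)_+/w^t_i,
\end{equation*}
and set $Z=1$ at absorption. Consider a step from $(i,t)$, and let $Z'$ be the next value of $Z$. For every action,
\begin{align*}
f^t_i-b_i&\le(c_a+M_a^\top b-b_i)+M_a^\top(f^{t-1}-b)_+\\
&=Q_a\,\mathbb E[Z'\mid a].
\end{align*}
Multiply by $\pi_aw^t_i/Q_a=\pi_a^{1+1/q}$ and sum over $a$. Convexity gives $\sum_a\pi_a^{1+1/q}\ge m^{-1/q}$, so $Z(i,t)\le m^{1/q}\,\mathbb E[Z']$. The chain makes at most $H$ steps, and $m^{H/q}=e^{\mu/2}\le1+\mu$. Therefore $Z(o,H)$ is at most $1+\mu$ times the expected final value of $Z$.

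It remains to bound this expectation, using \eqref{eq:facts}. Absorption contributes at most $1-Y$. At a timeout $Z\le2\kappa/\delta$, so by Lemma~\ref{lem:time} timeouts contribute at most $2\kappa\delta^2\le\mu$. At an exit $j$ we have $Z\le\uh_j/(\Delta\lh_j)\le\Lambda$. If $f^t=v$ and $j\notin R$, then $v_j\le(1-\eta)\lh_j\le b_j$, so $Z=0$.\hfill$\blacksquare$
\end{pf}

\subsection{Rate of improvement}

With an exact minimum, expanding the exits of one policy need not improve the bound at all, since another policy may take its place. With smoothing, every expansion helps in proportion to its exit probability.

\begin{lemma}\label{lem:gain}
Let $\mathcal B$ be disjoint from $S$, and let $\widetilde W$ be the value of $W$ for the search area $S\cup\mathcal B$. Then
\begin{equation*}
\ln\widetilde W-\ln W\ge y(\mathcal B)/(2q).
\end{equation*}
\end{lemma}
\begin{pf}
Mark all quantities for $S\cup\mathcal B$ with a tilde. Put $\psi(i,t)=(w^t_i/\widetilde w^t_i)^q$, and set $\psi=1$ at absorption. Lemma~\ref{lem:cons} gives $\psi\le1$ everywhere and $\psi\le1/2$ at exits in $\mathcal B$.

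Consider a step of the chain for $S$ from $(i,t)$, and let $\psi'$ be the next value of $\psi$. By the definition of the transition probabilities, $\widetilde Q_a/Q_a=\mathbb E[(\psi')^{-1/q}\mid a]$. Jensen's inequality for the convex function $\alpha\mapsto\alpha^{-q}$ now yields
\begin{equation*}
\psi(i,t)=\sum_a\pi_a\big(\widetilde Q_a/Q_a\big)^{-q}\le\mathbb E[\psi'].
\end{equation*}
Hence $(W/\widetilde W)^q=\psi(o,H)\le1-y(\mathcal B)/2$. Take logarithms.\hfill$\blacksquare$
\end{pf}

\section{Distributed heuristic search}

Lemma~\ref{lem:gain} suggests expanding a fixed fraction of the exit probability in each iteration. To keep the search area small, every state outside $S$ also collects a credit $z_j$ in proportion to $y_j$, and it is expanded when the credit reaches one. The amount $\lambda$ of credit handed out is just large enough to reach the required fraction. This gives Algorithm~\ref{alg:1}, in which an iteration is one pass through the inner loop.

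\begin{algorithm}
\caption{Distributed heuristic search}\label{alg:1}
\textbf{Inputs}: $o$, $\lh$, $\uh$, $\eps$, $\eta$, $\kappa$, $\beta$, $m$
\begin{algorithmic}[1]
\State set $S\leftarrow\{o\}$, $z\leftarrow0$, $\lb\leftarrow\theta_0\lh$
\For{$\nu=1,\dots,N$}
\State define $b$ and $w^0$ by \eqref{eq:base} with $\ell=\lb$
\Loop
\State run \eqref{eq:rec}; set $\lb\leftarrow b+w^H$, $\ub\leftarrow\ub^H$\label{st:rec}
\State \textbf{if} $\ub_o\le(1+\eps)\lb_o$ \textbf{then return} $\lb_o$, $\ub_o$ and the policy of Lemma~\ref{lem:cons}\label{st:stop}
\State \textbf{if} $\ub_o-\lb_o\le W$ \textbf{then} end the phase\label{st:phase}
\State compute the exit probabilities $y$\label{st:y}
\State find the least $\lambda\in\{2^l/I:l=0,1,\dots\}$ with $y(\mathcal B_\lambda)\ge Y/(4\Lambda)$, where $\mathcal B_\lambda=\{j\notin S:z_j+\lambda y_j/Y\ge1\}$\label{st:lam}
\State set $S\leftarrow S\cup\mathcal B_\lambda$, $z\leftarrow z+\lambda y/Y$\label{st:S}
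\EndLoop
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Where the chain exits}

The algorithm does not know the set $R$ of Definition~\ref{def:k}. Nevertheless, a fixed share of the exit probability falls in $R$ whenever there is a reason to continue.

\begin{lemma}\label{lem:share}
Let $R$ and $v$ satisfy \eqref{eq:k}. Whenever step~\ref{st:y} is reached,
\begin{equation*}
Y\ge\frac1{2\Lambda}\qquad\textnormal{and}\qquad y(R)\ge\frac Y{2\Lambda}.
\end{equation*}
\end{lemma}
\begin{pf}
Recall that $\lb_o=b_o+W$. The test in step~\ref{st:phase} has failed, so $\ub_o-b_o>2W$. Then \eqref{eq:cu} gives
\begin{equation*}
\Lambda Y>\frac2{1+\mu}-1-\mu\ge1-3\mu\ge\frac12.
\end{equation*}
This is the first claim, and it can be written $Y\ge8\mu$. Using \eqref{eq:cu} once more,
\begin{equation*}
\ub_o-\lb_o\le\left(2\mu+\mu^2+(1+\mu)\Lambda Y\right)W\le2\Lambda YW.
\end{equation*}
The test in step~\ref{st:stop} has also failed, so
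\begin{equation}\label{eq:gap}
\ub_o-\lb_o>\frac{\eps}{1+\eps}\,\ub_o\ge\frac\eps2\,p_o.
\end{equation}
Together these give $YW\ge\eps p_o/(4\Lambda)=4\delta p_o$. Since $p_o\ge b_o+W$, we obtain
\begin{equation*}
v_o-b_o\ge W-\delta p_o\ge(1-Y/4)W.
\end{equation*}
Inserting this in \eqref{eq:cv} yields
\begin{equation*}
1-Y+\Lambda y(R)+\mu\ge\frac{1-Y/4}{1+\mu}\ge1-\frac Y4-\mu.
\end{equation*}
Thus $\Lambda y(R)\ge3Y/4-2\mu\ge Y/2$.\hfill$\blacksquare$
\end{pf}

In particular $Y>0$, so step~\ref{st:lam} is well defined.

\subsection{Proof of Theorem~\ref{th:main}}

The initial vector $\theta_0\lh$ satisfies \eqref{eq:inv}, and Lemma~\ref{lem:cons} carries \eqref{eq:inv} from each phase to the next. The results of Section~3 therefore hold throughout.

\emph{Number of iterations.} Within a phase, $b$ is fixed. Lemma~\ref{lem:cons} and \eqref{eq:cu} with $Y\le1$ give
\begin{equation*}
W\le p_o-b_o\le\ub_o-b_o\le2\Lambda W.
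\end{equation*}
So $\ln W$ is confined to an interval of length $\ln(2\Lambda)$. By Lemmas~\ref{lem:gain} and~\ref{lem:share}, each execution of step~\ref{st:S} increases $\ln W$ by at least
\begin{equation*}
\frac{Y}{8\Lambda q}\ge\frac1{16\Lambda^2q}.
\end{equation*}
A phase thus has at most $1+16\Lambda^2q\ln(2\Lambda)$ iterations. This proves ($iii$).

\emph{Termination.} Let $E_\nu$ be the value of $p_o-\lb_o$ when phase $\nu$ ends in step~\ref{st:phase}, and let $E_0\le p_o$ be its initial value. At the end of phase $\nu$,
\begin{gather*}
E_\nu\le\ub_o-\lb_o\le W,\\
E_\nu+W=p_o-b_o\le E_{\nu-1}+2\delta p_o.
\end{gather*}
Hence $E_\nu\le E_{\nu-1}/2+\delta p_o$, and by induction $E_\nu\le(2^{-\nu}+2\delta)p_o$. If phase $N$ ended in step~\ref{st:phase}, we would have
\begin{equation*}
\ub_o-\lb_o\le W\le(2^{1-N}+4\delta)p_o\le\eps p_o/2.
\end{equation*}
This contradicts \eqref{eq:gap}, which holds because the test in step~\ref{st:stop} has just failed. The algorithm therefore returns in step~\ref{st:stop}, and ($i$) follows from Lemma~\ref{lem:cons}.

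\emph{Number of active agents.} Take $R$ as in Definition~\ref{def:k} with $|R|=k$. Since $\delta<\eta$, we have $o\in R$, so $k\ge1$. Step~\ref{st:S} hands out a total credit of $\lambda$, and each active agent other than $o$ holds a credit of at least one. Thus $|S|\le1+\sum\lambda$, with the sum taken over all iterations.

The iterations with $\lambda=1/I$ contribute at most $1$ to this sum. In any other iteration, minimality of $\lambda$ gives $y(\mathcal B_{\lambda/2})<Y/(4\Lambda)$. By Lemma~\ref{lem:share},
\begin{equation*}
y(R\setminus\mathcal B_{\lambda/2})\ge Y/(4\Lambda).
\end{equation*}
For each $j\notin S\cup\mathcal B_{\lambda/2}$, the quantity $\min\{z_j,1\}$ grows by at least $\lambda y_j/(2Y)$. Consequently $\sum_{j\in R}\min\{z_j,1\}$ grows by at least $\lambda/(8\Lambda)$. This sum never decreases and never exceeds $k$, so these iterations contribute at most $8\Lambda k$. We conclude that $|S|\le2+8\Lambda k\le9\Lambda k$, which is ($ii$). We have also shown that $\lambda\le8\Lambda k$ in every iteration.

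\emph{Message passing.} An agent $j$ is activated only when $y_j>0$, that is, when it can be reached from $o$ through active agents in fewer than $H$ steps. All active agents and their successors are therefore within $H$ links of $o$. At the start of an iteration, $o$ floods the phase number over these links. This builds a breadth-first tree of depth at most $H$ and fixes a common starting round. For an inactive agent $j$, the values $b_j$ and $w^0_j$ are known multiples of $\lh_j$, and it keeps them if it is activated during the phase.

Step~\ref{st:rec} takes $O(H)$ rounds. In round $t$, each agent $j$ sends $b_j$, $w^{t-1}_j$ and $\ub^{t-1}_j$ to its active predecessors, which store these values. Each active agent can then compute its own transition probabilities in the chain. Step~\ref{st:y} takes $H$ further rounds, in which each active agent forwards to each successor the probability of the corresponding transition.

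The tests in steps~\ref{st:stop} and~\ref{st:phase} are made at $o$ and announced along the tree. The sum $Y$ is collected up the tree and broadcast. The sums $y(\mathcal B_\lambda)$ are collected in the same way, pipelined with one value of $\lambda$ per round, until $o$ announces the first that is large enough. There are at most $1+\log_2(8\Lambda kI)$ values to try. Step~\ref{st:S} is local. This proves ($iv$).\hfill$\blacksquare$

\begin{remark}
\textnormal{Suppose that one step of lookahead improves the lower heuristic by a fixed factor, $\lh\le(1-\eta)T\lh$. Then Algorithm~\ref{alg:1} can be run with $T\lh$ in place of $\lh$, and Theorem~\ref{th:main} compares it with algorithms that use $\lh$ itself. Evaluating $T\lh$ requires the successors of active agents to be expanded too. This multiplies the number of expansions by at most one plus the largest number of successors of a state.}
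\end{remark}

\section{A lower bound on the number of iterations}

Expanding every known state in every iteration reaches depth $\beta$ in $\beta$ iterations. Theorem~\ref{th:main} needs more, by a factor polynomial in $1/\eta$. The next result shows that some such factor is the price of locality, even with a central unit and even for SSP. The construction is a form of pointer chasing \citep{nisan93}.

\begin{thm}\label{th:lower}
Let $P\le D$ and $m$ be even positive integers, and put $\beta=6D$ and $\eta=1/(2P)$. Consider a deterministic admissible algorithm that is given $\lh$ and $\uh$ and certifies a tolerance $\eps<1/16$. There is an SSP with at most $m$ actions per state, satisfying Assumption~\ref{as:heur} with this $\beta$ and $\kappa=3$, on which the algorithm either expands at least $(\eta m/8)\,k(\eta,0)$ states or uses more than $\beta/(48\eta)$ iterations.
\end{thm}
\begin{pf}
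\emph{The networks.} Let $\sigma=1/(2D)$. A \emph{chain} consists of $D$ states with one action each. Each of the first $D-1$ has cost $\sigma$ and sends $1-\sigma$ to the next. The last has no successor, and its cost is $1$ if the chain is \emph{cheap} and $3$ if it is \emph{expensive}. The total cost from the first state is $1$ for a cheap chain, and $1+2(1-\sigma)^{D-1}\ge2$ for an expensive one.

There are \emph{junctions} $(l,a)$ for $l=1,\dots,P+1$ and $a=1,\dots,m$, with $o=(1,1)$. Those in layer $P+1$ have a single action of cost $1$ and no successors. For $l\le P$, junction $(l,a)$ has actions $a'=1,\dots,m$, each of cost $\sigma$. Action $a'$ sends $(1-\sigma)\eta$ to a chain of its own and $(1-\sigma)(1-\eta)$ to junction $(l+1,a')$. The heuristics $\lh=\mathbf 1$ and $\uh=3\cdot\mathbf 1$ satisfy Assumption~\ref{as:heur} for every choice of cheap chains.

Call the network \emph{good} if the cheap chains are exactly those of the actions on one path from $o$ to layer $P+1$. Then $p_o=1$. Let $R$ consist of the junctions on this path and all their chains. Set $v=p$ on $R$ and $v=1-\eta$ elsewhere, so that $v=1$ at the junctions of the path. At such a junction, an action that leaves the path has value at least
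\begin{equation*}
\sigma+(1-\sigma)\left(2\eta+(1-\eta)^2\right)\ge1.
\end{equation*}
The other inequalities in $v\le Tv$ are immediate. Hence $k(\eta,0)\le P+1+PmD\le2PmD$, and
\begin{equation*}
(\eta m/8)\,k(\eta,0)\le m^2D/8.
\end{equation*}

Suppose instead that all chains in layers $l>P/2$ are expensive. Every policy sends at least $\eta(1-\sigma)^P(1-\eta)^P\ge\eta/4$ into the chains of each layer. In this case
\begin{equation}\label{eq:bad}
p_o\ge1+(P/2)(\eta/4)=17/16.
\end{equation}

\emph{The adversary.} Interrupt the algorithm just before any iteration that would bring its total number of expansions to $m^2D/8$ or more. Call a chain \emph{young} if fewer than $D/2$ of its states have been expanded. Call a junction \emph{fresh} if it is in layer $P+1$ or has at least $m/2$ young chains. A junction that is not fresh accounts for more than $mD/4$ expansions. So at all times, each layer has fewer than $m/2$ junctions that are not fresh.

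Divide time into $P$ epochs of $D/2$ iterations, padding with empty iterations if the algorithm has stopped. At the start of epoch $l$, the path has been fixed up to a fresh junction in layer $l$. This holds for $l=1$. Any chain whose last state is expanded is declared expensive, unless it belongs to the part of the path already fixed.

The expanded part of a chain grows by at most one state per iteration. Hence the chains of the current junction that are young at the start of the epoch are still undetermined at its end. There are at least $m/2$ of them, so one belongs to an action that leads to a fresh junction. Extend the path by this action and declare its chain cheap. After $P$ epochs, declare all undetermined chains expensive. This gives a good network that agrees with all answers.

On this network, either the algorithm reaches $m^2D/8$ expansions, or it is never interrupted. In the second case, suppose that it stops within $P/2$ epochs. It has then seen no cheap chain in any layer $l>P/2$, so it gives the same answer when all chains in those layers are expensive. By \eqref{eq:bad}, its interval contains both $1$ and a number that is at least $17/16$. This contradicts $\eps<1/16$. It therefore uses more than $PD/4=\beta/(48\eta)$ iterations.\hfill$\blacksquare$
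\end{pf}

The number $m$ is arbitrary, $k(\eta,\delta)\le k(\eta,0)$, and the factor $9\Lambda$ in Theorem~\ref{th:main} does not depend on $m$. Any deterministic algorithm with a guarantee like Theorem~\ref{th:main}($ii$) thus needs $\Omega(\beta/\eta)$ iterations when $\eta\ge3/\beta$. For $P=D$ this is of order $\beta^2$, although every path in the network has fewer than $\beta$ states.

\section{Examples}

Both examples use a complete binary tree of depth $D$. Each inner state has two actions of cost $\sigma=1/(2D)$, which send $1-\sigma$ to one child or the other. On the tree, $\lh=\mathbf 1$ and $\uh=2\cdot\mathbf 1$, so $\kappa=2$ and $\beta=4D$.

\begin{example}
\textnormal{Let $o$ be the root. Give each leaf an action of cost $2$ without successors, and an action of cost $3$ that leads into an arbitrarily large network with the same $\kappa$, $\beta$ and $m=2$. Then $p_o=1+(1-\sigma)^D\ge3/2$, and $k(\eta,0)<2^{D+1}$.}

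\textnormal{No admissible lower bound exceeds $1$ until every leaf has been expanded. For $\eps<1/2$, a method that adds one state per iteration, or follows one policy per iteration, therefore needs at least $2^D$ iterations. Distributed value iteration engages the whole network. Algorithm~\ref{alg:1} with $\eta=1/2$ and fixed $\eps$ activates $O(2^D)$ agents in $O(D)$ iterations and $O(D^2)$ rounds.}
\end{example}

\begin{example}\label{ex:handicap}
\textnormal{Let $\eps\le1/6$. Let $o$ have one action, of cost $1-3\eps$, that sends $3\eps$ to the root. Give each leaf a single action without successors. Its cost is $1$ at one leaf and $2$ at all others. Then $p_o=1$, and $R=\{o\}$ shows that $k(\eta,3\eps\eta)\le1$ for all $\eta\in[0,1/2]$.}

\textnormal{Until the cheap leaf is found, it is possible that all leaves cost $2$, which would give $p_o\ge1+3\eps/2$. Every deterministic admissible algorithm that certifies tolerance $\eps$ must therefore expand all $2^D$ leaves for some position of the cheap one. So Theorem~\ref{th:main}($ii$) has no counterpart for $\eta=0$, nor for $\delta\ge3\eps\eta$. For fixed $\kappa$, the value of $\delta$ in \eqref{eq:par} is within a factor $O(\log(2/\eps))$ of this limit.}
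\end{example}

\section{Conclusion}

Heuristic search for positive systems and SSP need not be sequential. Under Assumptions~\ref{as:pos} and~\ref{as:heur}, and for fixed $\kappa$ and $\eta$, agents that talk only to their neighbors can find a search area within a factor $O(\log(2/\eps))$ of the benchmark $k(\eta,\delta)$. The number of rounds is independent of the size of the network and logarithmic in the size of that area. The outcome is a stabilizing controller with a certified performance bound.

Two gaps remain. The upper bound on the number of iterations is cubic in $1/\eta$, whereas the lower bound is linear. Also, each iteration spends about $\beta$ rounds on communication with the initial state, and we do not know whether the total of $\widetilde O(\beta^2)$ rounds can be reduced to $\widetilde O(\beta)$. Asynchronous operation and finite precision are not covered by the present analysis.

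\end{document}
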